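# Sharp Dependence on Dimension and Smoothness in Over-Parameterized Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks of arbitrary size whose output is bounded in $C^t([0,1]^d)$ have statistical error at most $\mathfrak C(d,t)\,n^{-t/d}$ for $t<d/2$. We ask how many samples are needed before this guarantee takes effect. For $2\le t<d/2$ we show that the statistical error has order $\min\{1,(\Theta(\sqrt{d/t})\,n^{-1/d})^t\}$, with constants independent of $n$, $d$ and $t$. Hence $(\Theta(\sqrt{d/t}))^d$ samples are necessary and sufficient for all empirical risk minimizers to generalize. Necessity already holds for the zero target, the uniform design and noiseless data. For ReLU networks, and for the deep Ritz method with a $C^2$ bound, the threshold is $(\Theta(d))^d$. The main tool is a multiscale bump function that is optimal in the dimension and the smoothness simultaneously.

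**AMS subject classifications:** 41A46, 62G08, 65N15, 65Y20

**Key words:** Over-parameterization, sample complexity, metric entropy, curse of dimensionality.

## 1 Introduction

Networks used in practice often have more parameters than training samples, so their generalization has to be explained without counting parameters. Jiao, Lu, Wu and Yang [6] do this by bounding the $W^{1,\infty}$ or $C^t$ norm of the network output. The class then lies in a fixed ball whatever its size. They obtain the rate $n^{-t/d}$ for regression when $t<d/2$, and $n^{-1/d}$ for the deep Ritz method, and conclude that smoother networks converge better.

In high dimension the meaning of such a rate depends on its constant. The bound $\mathfrak C(d,t)n^{-t/d}$ is informative only when $n>\mathfrak C(d,t)^{d/t}$, so even the degree of a polynomial constant changes the required sample size super-exponentially. This raises the question studied here: *what is the true size of $\mathfrak C(d,t)$, and how much data does a larger smoothness index actually save?*

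For fixed $d$, the entropy of smoothness balls is classical [8], and the rates of least squares on large classes have been studied closely [2, 11, 17]. Polynomial prefactors for networks of tuned size are obtained in [7], and the Lipschitz case is related to matching in many dimensions [16]. The closest results come from information-based complexity.

Hinrichs, Novak, Ullrich and Woźniakowski [5] construct, for arbitrary nodes, a function in the $C^t$ ball that vanishes at the nodes and has a large integral. For our problem this gives a lower bound of $(c\,d^{1/t}/t)^d$ samples, which is void once $t\log t\ge\log d$. Krieg [9] shows that recovery in the *uniform* norm needs about $d^{d/2}$ values for fixed $t\ge2$. His lower bound uses a single bump with negligible $L^2$ norm, so it does not give the order of the prediction risk, and his constants depend on $t$. For $t=\infty$, uniform recovery is known to need exponentially many values [13].

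Our contributions are as follows.

- We determine the metric entropy and the statistical error of norm-bounded networks jointly in the dimension, the smoothness, and the accuracy or sample size. Only a universal constant in the base of the power is left undetermined.

- We show that over-parameterized regression needs $(\Theta(\sqrt{d/t}))^d$ samples for $2\le t<d/2$. The factor $d^{d/2}$ is therefore present for every fixed $t\ge2$. A plain exponential is reached only when $t$ is proportional to $d$.

- We show that the over-parameterized deep Ritz method needs $(\Theta(d))^d$ Monte Carlo points.

Section 2 fixes notation and Section 3 describes the results. Section 4 gives the precise statements and the structure of the proofs. Section 5 concludes, and Appendix A contains the complete proofs.

## 2 Notations and background

Throughout, $d\ge3$ and $1\le t\le d$ are integers. The letters $c,C$ denote positive **universal** constants that may change from line to line. We write $|\alpha|=\alpha_1+\dots+\alpha_d$ for a multi-index. Integrals without a domain are over $[0,1]^d$. Population and sample means are denoted by $P$ and $P_n$. Expectations of suprema are outer expectations where necessary.

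### 2.1 Function space

As in [6], let

$$\|f\|_{C^t}=\max_{|\alpha|\le t}\|D^\alpha f\|_{L^\infty([0,1]^d)}.$$

Let $\mathcal B_t$ be the unit ball of $C^t([0,1]^d)$ for $t\ge2$. For $t=1$ we use weak derivatives, so $\mathcal B_1$ is the unit ball of $W^{1,\infty}$. The covering number $\mathcal C(\epsilon,\mathcal F,\|\cdot\|)$ is the least number of closed $\epsilon$-balls with centers in $\mathcal F$ that cover $\mathcal F$. Our results are expressed through

$$\kappa=\begin{cases}d,&t=1,\\ \sqrt{d/t},&t\ge2,\end{cases}\qquad\qquad H_a=\min\big\{1,(a\,\kappa\,n^{-1/d})^t\big\}\quad(a>0).$$

### 2.2 Neural network

Fix $B>0$. Let $\mathcal P_1$ consist of all ReLU networks with $W^{1,\infty}$ norm at most $2B$. For $t\ge2$, let $\mathcal P_t$ consist of all tanh (or sigmoid) networks with $C^t$ norm at most $2B$. These are the classes of [6] with no limit on the size.

Our upper bounds apply to every subclass. Our lower bounds use only one hidden layer for $t\ge2$, and $\lceil\log_2(d+1)\rceil$ hidden layers for $t=1$. By monotone convergence they also hold, with smaller constants, at every sufficiently large finite width.

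## 3 Main result

### 3.1 Regression model

Let $Y_i=f_0(X_i)+\xi_i$, $i=1,\dots,n$, be i.i.d. observations. Here $X_i\sim\mu$ on $[0,1]^d$, and $\xi_i$ is independent of $X_i$ with mean zero and variance $V^2$. We assume $\|f_0\|_{C^t}\le B$, which covers the targets of [6]. Put

$$\mathcal L(f)=P(Y-f(X))^2,\qquad \widehat{\mathcal L}(f)=P_n(Y-f(X))^2.$$

We study the statistical error and the risk of the worst fitted network:

$$\mathcal E_{sta}=\mathbb E\sup_{f\in\mathcal P_t}\big|(\mathcal L-\widehat{\mathcal L})(f)-(\mathcal L-\widehat{\mathcal L})(f_0)\big|,$$

$$\mathcal E_{erm}=\mathbb E\sup\big\{\|f-f_0\|^2_{L^2(\mu)}:\ f\in\mathcal P_t,\ \widehat{\mathcal L}(f)\le\widehat{\mathcal L}(f_0)\big\}.$$

Centering at $f_0$ removes the term $P_n\xi^2-V^2$, which does not affect the estimator. Every empirical risk minimizer over $\mathcal P_t$ belongs to the set defining $\mathcal E_{erm}$, by Lemma 4.1 below. If $\xi=0$, that set is exactly the set of minimizers.

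**Theorem 3.1** (Informal version of Theorem 4.2). *Let $t<d/2$ and let $\mu$ be uniform. For every target, $\mathcal E_{sta}$ has order*

$$\min\big\{1,(\Theta(\kappa)\,n^{-1/d})^t\big\}.$$

*For noiseless data, $\mathcal E_{erm}$ has the order of the square of this quantity. The upper bounds hold for every $\mu$.*

Thus the best constant in front of $n^{-t/d}$ in the statistical error is $(\Theta(\kappa))^t$. For fixed $t$ it grows like $d^{\max\{1,t/2\}}$.

### 3.2 Deep Ritz method

Consider $-\Delta u+wu=f$ on $(0,1)^d$ with homogeneous Neumann condition. Assume $0<c_1\le w\le M$ and $|f|\le M$, and assume that the weak solution satisfies $\|u^*\|_{C^2}\le B$. With $n$ i.i.d. uniform points, the discrete energy is

$$\widehat{\mathcal J}(u)=P_n\big(\tfrac12|\nabla u|^2+\tfrac12wu^2-fu\big).$$

Define

$$\mathcal E_{drm}=\mathbb E\sup\big\{\|u-u^*\|_{H^1}^2:\ u\in\mathcal P_2,\ \widehat{\mathcal J}(u)\le\widehat{\mathcal J}(u^*)\big\}.$$

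**Theorem 3.2** (Informal version of Theorem 4.3). *To make $\mathcal E_{drm}$ less than a fixed small constant, $(\Theta(d))^d$ points are necessary and sufficient.*

Up to a factor $e^{O(d)}$, this is the square of the sample size for regression with the same network class.

### 3.3 The smoothness of network

Let $n^*(d,t,\epsilon)$ be the least $N$ such that, under the uniform design, $\mathcal E_{erm}\le\epsilon B^2$ for all $n\ge N$, all targets, and all noise laws with $V\le B$.

**Theorem 3.3** (Informal version of Theorem 4.4). *For fixed $\epsilon<1/8$, uniformly over $2\le t<d/2$,*

$$\log n^*(d,1,\epsilon)=d\log d+O(d),\qquad \log n^*(d,t,\epsilon)=\frac d2\log\frac dt+O(d).$$

Passing from $t=1$ to $t=2$ halves the leading term. No further increase of $t$ within $d^{o(1)}$ changes it. This cost belongs to the method, since a linear estimator needs only $e^{O(d)}$ samples on the same problem (Proposition 4.3).

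## 4 Proof sketch

Every statement of this section is proved in Appendix A.

### 4.1 Proof sketch of Theorem 3.1

**Step 1. Reduction to the ball.** Large networks fill the ball, even when their values on the sample are prescribed.

**Lemma 4.1.** *Let $\|f\|_{C^t}<2B$, let $Z\subset[0,1]^d$ be finite, and let $\eta>0$. There is $u\in\mathcal P_t$ with $u=f$ on $Z$ and $\|u-f\|_\infty<\eta$. If $t\ge2$, we can also require $\nabla u=\nabla f$ on $Z$ and $\|u-f\|_{C^t}<\eta$.*

**Step 2. Functions that vanish on a grid.** Following Krieg [9], we bound functions whose derivatives vanish on a grid. His estimate for even $t$ is $e\,(\sqrt d/(2m))^t$. A moment formula for Brownian motion gains the factor $t^{-t/2}$ that we need.

**Lemma 4.2.** *Let $f\in\mathcal B_t$, and suppose that $D^\alpha f=0$ on $\{0,1/m,\dots,1\}^d$ for all $|\alpha|<t$. Then $\|f\|_\infty\le(4\kappa/m)^t$. If $t=2$, then also $\|f\|_{C^1}\le3\sqrt d/m$.*

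**Step 3. Functions that vanish on the sample.** This is the main step. Define

$$\varrho(x)=\sum_{j=1}^d\log(1+|x_j|).$$

Then $\varrho(x-y)$ is a metric on $\mathbb R^d$. We construct a bump that occupies volume $e^{O(d)}$ and whose first $t$ derivatives behave as if its frequency were $\sqrt{t/d}$.

**Proposition 4.1.** *There is a universal $A>0$ with the following property. For all $1\le t\le d$ there is $b\in C^\infty(\mathbb R^d;[0,1])$ with $b(0)=1$ and*

$$|D^\alpha b(x)|\le\omega^{|\alpha|}\min\{1,e^{Ad-4\varrho(x)}\}\quad(|\alpha|\le t),\qquad \omega:=20\sqrt{t/d}.$$

The bump is a product of cutoffs with frequencies $2^k$. They are nested so that each cutoff starts to vary only where the previous one is already tiny. This smallness pays for the higher frequency.

Put $R=A+4$. Call a set *separated* if $\varrho(z-z')\ge Rd$ for any two of its points.

**Lemma 4.3.** *For a finite separated set $Z$, let $\varphi_Z(x)=\prod_{z\in Z}(1-b(x-z))$. Then $|D^\alpha\varphi_Z|\le(2\omega)^{|\alpha|}$ for $|\alpha|\le t$. Moreover, $\varphi_Z(x)\ge1-e^{-2d}$ whenever $\varrho(x-z)\ge Rd/2$ for all $z\in Z$.*

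A random sample is not separated. We group it into clusters and give wider bumps to larger clusters. The counting is in the spirit of the hierarchical sparsity arguments of Gács [4].

**Proposition 4.2.** *Let $X_1,\dots,X_n$ be i.i.d. uniform on $[0,1]^d$. There is a sample-dependent $\varphi:\mathbb R^d\to[0,1]$, Lipschitz if $t=1$ and smooth if $t\ge2$, such that $\varphi(X_i)=0$ for all $i$ and*

$$|D^\alpha\varphi|\le(Cn^{1/d}/\kappa)^{|\alpha|}\quad(|\alpha|\le t),\qquad \mathbb E\int(1-\varphi)\le4^{-d}.$$

**Remark 4.1.** Randomness is essential here. Proposition 4.2 implies that any quadrature rule on i.i.d. uniform nodes, with any weights, has expected worst-case error at least $H_c/2$ on $\mathcal B_t$. Product rules have error $O_t(d\,n^{-t/d})$ [5]. For fixed $t\ge3$, random nodes therefore lose a factor $d^{t/2-1}$, and the proposition is false for general nodes.

**Step 4. Total error bound.** Steps 2 and 3 give matching estimates.

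**Theorem 4.1.** *For $1\le t\le d$ and $0<\epsilon\le1/5$,*

$$(c\kappa\epsilon^{-1/t})^d\le\log\mathcal C(\epsilon,\mathcal B_t,\|\cdot\|_\infty)\le(C\kappa\epsilon^{-1/t})^d.$$

*The upper bound holds for all $\epsilon\le1$. For such $\epsilon$ we also have $\log\mathcal C(\epsilon,\mathcal B_2,\|\cdot\|_{C^1})\le(C\sqrt d/\epsilon)^d$.*

In particular, the entropy constants in Theorems 4.2 and 4.6 of [6] have size $(\Theta(\kappa))^d$.

**Theorem 4.2.** *Let $1\le t<d/2$ and $n\ge1$.*

*(i) For every $\mu$, we have $\mathcal E_{erm}\le\mathcal E_{sta}\le CB(B+V)H_C$. If $\xi=0$, then $\mathcal E_{erm}\le9B^2H_C^2$.*

*(ii) If $\mu$ is uniform, then for every target and every noise law,*

$$\mathcal E_{sta}\ge\tfrac18B^2H_c,\qquad \mathcal E_{erm}\ge\tfrac18B^2H_c^2.$$

### 4.2 Proof sketch of Theorem 3.2

The upper bound uses the $C^1$ entropy from Theorem 4.1. For the lower bound we multiply $\varphi$ by a plane wave in the direction $(1,\dots,1)$, so that all $d$ partial derivatives contribute to the error.

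**Theorem 4.3.** *Under the assumptions of Section 3.2,*

$$\mathcal E_{drm}\ge cB^2\min\{d,\ d^2n^{-2/d}\}.$$

*For $f=0$, this bound holds with the supremum restricted to exact minimizers of $\widehat{\mathcal J}$. Conversely, for every $\epsilon>0$ there is $\Lambda=\Lambda(\epsilon,B,M,c_1)$, independent of $d$, such that $\mathcal E_{drm}\le\epsilon$ whenever $n\ge(\Lambda d)^d$.*

### 4.3 Proof sketch of Theorem 3.3

Inverting Theorem 4.2 gives the sample complexity.

**Theorem 4.4.** *For $1\le t<d/2$ and $0<\epsilon<1/8$,*

$$(c\kappa\,\epsilon^{-1/(2t)})^d\le n^*(d,t,\epsilon)\le(C\kappa\,\epsilon^{-1/t})^d.$$

*The lower bound already holds for $f_0=0$ and $\xi=0$. For noiseless data the upper bound improves to the matching $(C\kappa\,\epsilon^{-1/(2t)})^d$.*

For comparison we record a standard series estimate; see [10] for related counting arguments.

**Proposition 4.3.** *Let $\mu$ be uniform, $\|f_0\|_{C^1}\le B$, $V\le B$ and $0<\epsilon<1$. A linear estimator has risk at most $\epsilon B^2$ whenever $n\ge(C/\epsilon)^d$.*

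## 5 Conclusion

A bound on the $C^t$ norm makes generalization independent of the network size, at a price of $(\Theta(\sqrt{d/t}))^d$ samples for $2\le t<d/2$. The exponent $t/d$ improves with $t$, but the constant grows like $(d/t)^{t/2}$. In high dimension the two effects nearly cancel.

Three limitations should be noted. First, the lower bounds concern the worst minimizer, which a guarantee for arbitrary minimizers must cover; a particular selection rule may do better. Second, with noisy data Theorem 4.4 is sharp in $d$ and $t$ but leaves a gap in the power of $\epsilon$. Third, the universal constants are not optimized, and the constant $c$ from our proof is very small.

## A Appendix

We repeatedly use the following form of the Leibniz rule. If $|D^\beta g_i(x)|\le a_i\lambda_i^{|\beta|}$ for all $i$ and all $|\beta|\le t$, then

$$\Big|D^\alpha\prod_ig_i(x)\Big|\le\Big(\prod_ia_i\Big)\Big(\sum_i\lambda_i\Big)^{|\alpha|}\qquad(|\alpha|\le t).\tag{A.1}$$

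### A.1 Proof of regression model

#### A.1.1 Proof of Lemma 4.1

For $t=1$, add a fine grid to $Z$ and put

$$u(x)=\min_{z\in Z}\big(f(z)+\|f\|_{C^1}\|x-z\|_1\big).$$

Then $u=f$ on $Z$ and $|\partial_ju|\le\|f\|_{C^1}$. Also $u\to f$ uniformly as the grid is refined. Finally, every continuous piecewise linear function on $\mathbb R^d$ is a ReLU network with $\lceil\log_2(d+1)\rceil$ hidden layers [1, Theorem 2.1].

For $t\ge2$, networks with one hidden layer and a smooth non-polynomial activation form a dense linear subspace of $C^t([0,1]^d)$. This follows from [14, Theorem 4.1] and the density of polynomials. Let $T$ record values and gradients on $Z$. Since $T$ is continuous and of finite rank, its restriction to this subspace has the same range, and so has a linear right inverse $E$. For a network $u'$ close enough to $f$, take $u=u'+ET(f-u')$. ∎

#### A.1.2 Proof of Lemma 4.2

Put $h=1/m$. For $t=1$, every point is within $\ell^1$ distance $dh/2$ of the grid, and the claim follows.

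Let $t\ge2$ and $k=\lfloor t/2\rfloor$, and fix $x$ in a grid cell. Let $W$ have independent Brownian coordinates started at $x$. Stop the $j$-th coordinate at the time $\tau_j$ when it reaches an endpoint of the $j$-th side of the cell. The process ends at a vertex. If $g\in C^2$ vanishes at the vertices, Itô's formula gives

$$g(W_s)=-\frac12\,\mathbb E\Big[\int_s^\infty\sum_j\mathbf 1_{\{\tau_j>u\}}\,\partial_j^2g(W_u)\,du\ \Big|\ \mathcal F_s\Big].$$

This applies to each $D^{2\gamma}f$ with $|\gamma|<k$. Iterate it $k$ times and integrate over the ordered times, as in Kac's moment formula [3]. With $\tau=\sum_j\tau_j$, we obtain

$$|f(x)|\le\frac{\mathbb E(\tau/2)^k}{k!}\,\max_{|\gamma|=k}\|D^{2\gamma}f\|_\infty.$$

Take $\lambda=2k/(dh^2)$. The exit time formula for an interval gives

$$\mathbb Ee^{\lambda\tau_j}\le\frac1{\cos(h\sqrt{\lambda/2})}=\frac1{\cos\sqrt{k/d}}\le e^{k/d}.$$

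Since $(\tau/2)^k/k!\le(2\lambda)^{-k}e^{\lambda\tau}$, independence yields

$$\|f\|_\infty\le\Big(\frac{e\,dh^2}{4k}\Big)^k\max_{|\gamma|=k}\|D^{2\gamma}f\|_\infty.\tag{A.2}$$

This proves the first claim for even $t$.

For $t=2$, (A.2) gives $\|f\|_\infty\le dh^2$. If $\ell=\sqrt d\,h\le1$, Landau's inequality on a coordinate segment of length $\ell$ gives

$$|\partial_jf|\le2\|f\|_\infty/\ell+\ell/2\le3\ell.$$

Hence $\|f\|_{C^1}\le3\sqrt d\,h$. This bound is trivial if $\ell>1$.

For $t=2k+1$, apply the case $t=2$ to the derivatives of order $t-2$. It bounds the maximum in (A.2) by $3\sqrt d\,h$. As $k\ge t/3$, we get $\|f\|_\infty\le\frac32\sqrt t\,(2\kappa h)^t\le(4\kappa h)^t$. ∎

#### A.1.3 Proof of Proposition 4.1

Let

$$s(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2=\int_{-1}^1(1-|\tau|)\cos(\tau y)\,d\tau,\qquad q=1-s.$$

Then $0\le s\le1$ and $s(0)=1$. Moreover,

$$q(2y)\le4q(y),\qquad |s^{(r)}(y)|\le\min\{1,16/y^2\}\quad(r\ge0).\tag{A.3}$$

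The first inequality follows from $1-\cos2u\le4(1-\cos u)$. For the second, note that $s$ is the square of $\int_{-1/2}^{1/2}e^{i\tau y}d\tau$. One integration by parts bounds the $r$-th derivative of this integral by $2^{-r}\min\{1,4/|y|\}$.

**The cutoffs.** Choose $K\ge0$ with $4^K\le d/t<4^{K+1}$. For $0\le k\le K$, let $N_k$ be a sum of $d$ independent Bernoulli variables with parameters $q(2^kx_j)$. Put

$$L=2^{12}t,\qquad T_k=L(2\cdot4^k-3^k),\qquad \chi_k(x)=\mathbb P(N_k\le T_k).$$

Each $\chi_k$ is smooth, takes values in $[0,1]$, and satisfies $\chi_k(0)=1$.

The probability defining $\chi_k$ is affine in each Bernoulli parameter. Differentiating once in each parameter indexed by a set $J$ gives the expectation of a $|J|$-th forward difference of $\mathbf 1_{(-\infty,T_k]}$, evaluated at the sum of the remaining variables. This difference has modulus at most $2^{|J|}$, and it vanishes unless $|N_k-T_k|\le|J|$. Together with (A.3), this gives

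$$|D^\beta\chi_k(x)|\le2^{(k+1)|\beta|}\,\mathbb P(|N_k-T_k|\le t)\qquad(1\le|\beta|\le t).\tag{A.4}$$

**Nesting.** Define

$$S_k(x)=4^{-k}\,\mathbb EN_k,\qquad u_k=\frac{3^kL}{16},\qquad m_k=4^{-k}(T_k+2u_k)=L\Big(2-\frac78\Big(\frac34\Big)^k\Big).$$

By (A.3), $S_k(x)$ is nonincreasing in $k$, whereas $m_k$ is increasing. We also have $u_k\ge t$, $\ T_k+2u_k\le2L4^k$, and $4^km_{k-1}\le T_k-2u_k$.

For a Bernoulli sum $N$ with mean $\lambda$, Chernoff's bounds state that

$$\mathbb P(N\le y)\le e^{-(\lambda-y)^2/(2\lambda)}\quad(y\le\lambda),\qquad \mathbb P(N\ge y)\le e^{-(y-\lambda)^2/(2y)}\quad(y\ge\lambda).$$

We apply them with $y=T_k+u_k$ and $y=T_k-u_k$, respectively. Since

$$\exp\Big(-\frac{u_k^2}{4L4^k}\Big)=e^{-4t(9/4)^k}\le\eta_k:=2^{-(2k+3)t},$$

we obtain

$$S_k\ge m_k\ \Longrightarrow\ \mathbb P(N_k\le T_k+t)\le\eta_k,\qquad S_k\le m_{k-1}\ \Longrightarrow\ \mathbb P(N_k\ge T_k-t)\le\eta_k.\tag{A.5}$$

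**The uniform bound.** Fix $x$. By monotonicity, the indices with $S_k(x)\ge m_k$ form an initial segment $\{0,\dots,p-1\}$, possibly empty. For $|\beta|\le t$, (A.4) and (A.5) give the following.

- If $k>p$, then $S_k\le S_{k-1}<m_{k-1}$, so $|D^\beta\chi_k(x)|\le2^{-k|\beta|}$.
- If $k\le p$, then $|D^\beta\chi_k(x)|\le2^{(k+1)|\beta|}$.
- If $k=p-1\ge0$, the last bound holds with the extra factor $\eta_{p-1}\le2^{-pt}$, including for $\beta=0$.

The rates in these bounds sum to at most $2^{p+2}$. By (A.1),

$$\Big|D^\alpha\prod_{k=0}^K\chi_k(x)\Big|\le2^{-pt}\,2^{(p+2)|\alpha|}\le4^{|\alpha|}.$$

Hence $b_0(x)=\prod_js(x_j)\prod_k\chi_k(x)$ satisfies $|D^\alpha b_0|\le5^{|\alpha|}$ for $|\alpha|\le t$.

**Decay.** Markov's inequality for $8^{-N_k}$ gives

$$\mathbb P(N_k\le T_k+t)\le8^{T_k+t}\prod_j\Big(s(2^kx_j)+\tfrac18q(2^kx_j)\Big).$$

Each factor in the product is at most $1$, and at most $1/4$ if $2^k|x_j|\ge8$. Also $\sum_k(T_k+t)\le2^{14}d$. For real $y$,

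$$\min\{1,16/y^2\}\cdot4^{-\#\{0\le k\le K:\ 2^k|y|\ge8\}}\le\min\{1,64/(2^Ky)^2\}\le81\,(1+2^K|y|)^{-2}.$$

To check the first inequality, consider the least $k$ with $2^k|y|\ge8$. Combining these estimates with (A.1), (A.3) and (A.4), we get

$$|D^\alpha b_0(x)|\le2^{(K+2)|\alpha|}\,C^d\,e^{-2\varrho(2^Kx)}.$$

Since $Kt\le4^Kt\le d$, the factor $2^{K|\alpha|}$ can be absorbed into $C^d$. Thus

$$|D^\alpha b_0(x)|\le5^{|\alpha|}\min\{1,C^de^{-2\varrho(2^Kx)}\}.$$

Finally take $b(x)=b_0(2^{-K}x)^2$. The claim follows from (A.1) and $2^{-K}\le2\sqrt{t/d}$. ∎

#### A.1.4 Proof of Lemma 4.3

Fix $x$. At most one $z\in Z$ has $\varrho(x-z)<Rd/2$. Call the other points *far*, and put $a_z=e^{Ad-4\varrho(x-z)}$. Each cube $x+k+[0,1)^d$, $k\in\mathbb Z^d$, contains at most one point of $Z$. Therefore

$$\sigma:=\sum_{z\text{ far}}a_z\le e^{(A-R)d}\sum_{z\in Z}e^{-2\varrho(x-z)}\le e^{-4d}(\pi^2/3)^d\le e^{-2d}.$$

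This proves the second claim.

Now distribute $p=|\alpha|\ge1$ derivatives over the far factors. A given set of $r$ factors can receive them in at most $r^p\le e^{dr}$ ways. The sum of $\prod a_z$ over all such sets is at most $\sigma^r/r!$. So the derivative of the far product is bounded by

$$\omega^p\sum_{r\ge1}\frac{(e^d\sigma)^r}{r!}\le\omega^p.$$

Apply (A.1) to the far product and the remaining factor. ∎

#### A.1.5 Proof of Proposition 4.2

For $t=1$, take $r=d\,n^{-1/d}/(8e)$ and $\varphi(x)=\min\{1,\min_i\|x-X_i\|_1/r\}$. Then $\int(1-\varphi)\le n(2r)^d/d!\le4^{-d}$.

Let $t\ge2$ and put $v=(2e^{2R})^d$. Since $\int_{\mathbb R^d}e^{-2\varrho}=2^d$,

$$\operatorname{vol}\{\varrho<Rd\}\le v,\qquad \int_{\mathbb R^d}b\le v.\tag{A.6}$$

Put $G=4^{d+1}$ and define $r$ by $Gvr^dn=1/2$, so that $r\ge cn^{-1/d}$. Let $r_l=4^lr$. Call two points *$l$-close* if $\varrho((x-y)/r_l)<Rd$.

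**Construction.** The clusters of level $0$ are the individual sample points. At level $l$, join two clusters by an edge if they contain an $l$-close pair, and choose a maximal matching by a fixed rule. Each matched pair merges into a cluster of level $l+1$. Unmatched clusters are retired.

A cluster of level $l$ has $2^l$ points, so the process ends. Let $l(i)$ be the level at which $X_i$ is retired, and set

$$\varphi(x)=\prod_{i=1}^n\Big(1-b\Big(\frac{x-X_i}{r_{l(i)}}\Big)\Big).$$

This function takes values in $[0,1]$ and vanishes on the sample.

**Derivatives.** By maximality, no edge joins two clusters retired at the same level $l$. Taking one point from each such cluster at a time, we split their points into $2^l$ sets, each separated after division by $r_l$. Lemma 4.3 and (A.1) give

$$|D^\alpha\varphi|\le\Big(\sum_{l\ge0}2^l\,\frac{2\omega}{r_l}\Big)^{|\alpha|}=(4\omega/r)^{|\alpha|}\le(Cn^{1/d}/\kappa)^{|\alpha|}.$$

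**Volume.** Call every $1$-tuple admissible. Call a $2^{l+1}$-tuple in $\mathbb R^d$ admissible if both halves are admissible and some point of the first half is $l$-close to some point of the second. This notion is translation invariant.

Let $\tau_l$ be the Lebesgue measure of the admissible $2^l$-tuples with first point fixed, with $\tau_0=1$. Given the first half and the shape of the second, the position of the second half lies in a union of $4^l$ sets of volume at most $vr_l^d$. Hence

$$\tau_{l+1}\le G^lvr^d\,\tau_l^2.$$

Every cluster can be ordered into an admissible tuple. So the expected number of clusters of level $l$ is at most $\nu_l=n^{2^l}\tau_l$. The numbers $y_l=G^{l+1}vr^d\nu_l$ satisfy $y_0=1/2$ and $y_{l+1}\le y_l^2$. Using $1-\prod(1-b_i)\le\sum b_i$ and (A.6), we conclude that

$$\mathbb E\int(1-\varphi)\le\sum_l\nu_l\,2^l\,vr_l^d\le G^{-1}\sum_ly_l\le4^{-d}.\qquad∎$$

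#### A.1.6 Proof of Theorem 4.1

**Upper bounds.** Let $\delta_l=(4\kappa2^{-l})^t$. Let $T_l$ record all derivatives of order less than $t$ on the grid with $m=2^l$. Its rank is at most

$$D_l=(2^l+1)^d\binom{d+t-1}{d}\le(8\cdot2^l)^d.$$

On its range define the seminorm

$$|y|_l=\inf\{\|g\|_\infty+\delta_l\|g\|_{C^t}:\ T_lg=y\}.$$

Apply Lemma 4.2 to $f-g$, where $T_lg=T_lf$, to get the first inequality below. Taking $g=f$ gives the second.

$$\|f\|_\infty\le|T_lf|_l+\delta_l\|f\|_{C^t},\qquad |T_lf|_l\le\|f\|_\infty+\delta_l\|f\|_{C^t}.$$

Consider a subset of $\mathcal B_t$ with uniform diameter at most $4\delta_{l-1}$. Its image under $T_l$ has diameter at most $(2^{t+2}+2)\delta_l$. By the volume bound, the image splits into at most $(2^{t+3}+5)^{D_l}$ pieces of diameter at most $2\delta_l$. Their preimages have uniform diameter at most $4\delta_l$.

The whole ball has diameter $2\le4\delta_0$. By induction, and since $t\le d$,

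$$\log\mathcal C(4\delta_J,\mathcal B_t,\|\cdot\|_\infty)\le(t+4)\sum_{l=1}^JD_l\le(C2^J)^d.$$

Choose the least $J$ with $4\delta_J\le\epsilon$. Then $2^J\le32\kappa\epsilon^{-1/t}$, which gives the bound. For $\mathcal B_2$ in the $C^1$ norm, repeat the argument with $\|\cdot\|_{C^1}$ in place of $\|\cdot\|_\infty$ and with $\delta_l=3\sqrt d\,2^{-l}$.

**Lower bound.** For $t\ge2$, put $r=2\omega(5\epsilon)^{1/t}$. Choose a maximal $Z\subset[0,1]^d$ such that $Z/r$ is separated. By maximality and (A.6),

$$|Z|\ge(vr^d)^{-1}\ge(c\kappa\epsilon^{-1/t})^d.$$

By Lemma 4.3, the $2^{|Z|}$ functions $5\epsilon\,\varphi_{Z'/r}(\cdot/r)$, $Z'\subset Z$, lie in $\mathcal B_t$. Any two of them differ by more than $2\epsilon$ at some point of $Z$.

For $t=1$, take a maximal $5\epsilon$-separated set $Z$ in the $\ell^1$ metric. It has at least $d!/(10\epsilon)^d$ points. Use the functions $\min\{5\epsilon,\operatorname{dist}_1(\cdot,Z')\}$. ∎

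#### A.1.7 Proof of Theorem 4.2

**Part (i).** By Theorem 4.1, there is a universal $C_1\ge1$ such that $H=(C_1\kappa n^{-1/d})^t$ satisfies

$$\frac1n\max\{1,\log\mathcal C(\epsilon,\mathcal B_t,\|\cdot\|_\infty)\}\le(H/\epsilon)^{d/t}\qquad(0<\epsilon\le1).\tag{A.7}$$

We use Dudley's bound in the following form [15]. A subset of the unit ball of $L^2(P_n)$ with covering numbers $N(\epsilon)$ has Rademacher average at most $4\delta+12n^{-1/2}\int_\delta^1\sqrt{\log N(\epsilon)}\,d\epsilon$, for every $\delta\in(0,1)$.

Fix points $x_i$ and weights $w_i$, put $\bar w^2=n^{-1}\sum_iw_i^2$, and let $\sigma_i$ be independent signs. If $H<1$, take $\delta=H$ and use $d-2t\ge1$ to get

$$\mathbb E\sup_{g\in\mathcal B_t}\Big|\frac1n\sum_i\sigma_iw_ig(x_i)\Big|\le\bar w\Big(4H+\frac{24t}{d-2t}H\Big)\le28t\,\bar wH.$$

The left side is always at most $\bar w$, so in all cases it is at most $\bar wH_C$.

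For $f\in\mathcal P_t$, the function $g=(f-f_0)/(3B)$ lies in $\mathcal B_t$, and

$$(\mathcal L-\widehat{\mathcal L})(f)-(\mathcal L-\widehat{\mathcal L})(f_0)=9B^2(P-P_n)g^2+6B\,P_n(\xi g).$$

Symmetrize both terms and apply the contraction principle [12, Theorem 4.12] to the first. The preceding bound, with $w_i=1$ and with $w_i=\xi_i$, gives $\mathcal E_{sta}\le CB(B+V)H_C$. Since $\mathcal L(f)-\mathcal L(f_0)=\|f-f_0\|^2_{L^2(\mu)}$, we also have $\mathcal E_{erm}\le\mathcal E_{sta}$.

Now let $\xi=0$. Then the relevant functions $g$ vanish on the sample. Fix a minimal uniform $\epsilon$-net of $\mathcal B_t$. If $g'$ is a net point within $\epsilon$ of $g$, then $\{|g'|>\epsilon\}$ contains $\{|g|>2\epsilon\}$ and contains no sample point. A fixed set of measure greater than $u$ misses the sample with probability at most $e^{-nu}$. A union bound, integration in $u$, and (A.7) give

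$$\mathbb E\sup_g\mu(|g|>2\epsilon)\le2(H/\epsilon)^{d/t}.$$

Since $\|g\|^2_{L^2(\mu)}=\int_0^{1/2}8\epsilon\,\mu(|g|>2\epsilon)\,d\epsilon$, it follows that

$$\mathbb E\sup_g\|g\|^2_{L^2(\mu)}\le\min\Big\{1,\ 4H^2+\frac{16t}{d-2t}H^2\Big\}\le H_C^2.$$

**Part (ii).** Take $\varphi$ from Proposition 4.2. For a suitable $c$ we have $H_c\varphi\in\mathcal B_t$. Also $\mathbb E\int\varphi\ge\mathbb E\int\varphi^2\ge1/2$.

The function $f_0+\frac B2H_c\varphi$ has norm at most $3B/2$ and equals $f_0$ on the sample. By Lemma 4.1, it is a uniform limit of networks in $\mathcal P_t$ that also equal $f_0$ on the sample. Hence $\mathcal E_{erm}\ge B^2H_c^2/8$.

Next, $f_1\equiv3B/2$ and $f_2=f_1+\frac B2H_c\varphi$ lie in the uniform closure of $\mathcal P_t$ and have the same empirical loss. However,

$$\mathcal L(f_2)-\mathcal L(f_1)=\int(f_2-f_1)(f_1+f_2-2f_0)\ge\frac{B^2}2H_c\int\varphi.$$

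The supremum defining $\mathcal E_{sta}$ is at least half of this difference. Taking expectations completes the proof. ∎

### A.2 Proof of deep Ritz method

We prove Theorem 4.3.

**Lower bound.** Take $\varphi$ from Proposition 4.2 with $t=2$, and put $\nu=\max\{1,Cn^{1/d}/\sqrt d\}$, so that $|D^\alpha\varphi|\le\nu^{|\alpha|}$ for $|\alpha|\le2$. Since $\varphi\ge0$ on $\mathbb R^d$, its gradient also vanishes on the sample. Let

$$\psi_1=\varphi\cos\Big(\nu\sum_jx_j\Big),\qquad \psi_2=\varphi\sin\Big(\nu\sum_jx_j\Big).$$

Then $\|\psi_i\|_{C^2}\le4\nu^2$ and

$$|\nabla\psi_1|^2+|\nabla\psi_2|^2=|\nabla\varphi|^2+d\nu^2\varphi^2.$$

The functions $u^*+B\psi_i/(8\nu^2)$ have norm at most $3B/2$. They share their values and gradients with $u^*$ on the sample. By Lemma 4.1,

$$\mathcal E_{drm}\ge\frac{B^2}{64\nu^4}\cdot\frac{d\nu^2}{2}\,\mathbb E\int\varphi^2\ge\frac{B^2d}{256\nu^2}\ge cB^2\min\{d,d^2n^{-2/d}\}.$$

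If $f=0$, then $u^*=0$ and $\widehat{\mathcal J}\ge0$. The networks just used have zero discrete energy, so they are exact minimizers.

**Upper bound.** Here $C_*$ depends only on $B,M,c_1$. For $e\in3B\mathcal B_2$, define pointwise

$$Q(e)=|\nabla e|^2+we^2,\qquad \ell(e)=\nabla u^*\cdot\nabla e+(wu^*-f)e,\qquad F^2=|\nabla u^*|^2+\frac{(wu^*-f)^2}{w}.$$

Then $|\ell(e)|\le F\sqrt{Q(e)}$, and both $Q(e)$ and $|\ell(e)|$ are at most $C_*d$. The weak formulation gives $P\ell(e)=0$. Testing it with $u^*$ gives $\int|\nabla u^*|^2\le MB$, so $PF^2\le C_*$.

Let $0<\gamma\le1$. By Theorem 4.1, there is a net $\mathcal N\subset3B\mathcal B_2$ with $\log|\mathcal N|\le(C_*d/\gamma)^d$ such that every $e$ has some $e'\in\mathcal N$ with $Q(e-e')\le\gamma^2$ everywhere. Put

$$\Delta=\max_{e'\in\mathcal N}\big(|(P-P_n)Q(e')|+|P_n\ell(e')|\big).$$

Hoeffding's inequality gives $\mathbb E\Delta\le C_*d\,(C_*d/\gamma)^{d/2}n^{-1/2}$.

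Suppose $\widehat{\mathcal J}(u)\le\widehat{\mathcal J}(u^*)$ and let $e=u-u^*$. Then $\frac12P_nQ(e)+P_n\ell(e)\le0$, so $P_nQ(e)\le2\Delta+2\gamma P_nF$. Passing from $e$ to $e'$ and back,

$$PQ(e)\le4P_nQ(e)+2\Delta+6\gamma^2\le10\Delta+8\gamma P_nF+6\gamma^2.$$

Since $PQ(e)\ge\min\{1,c_1\}\|e\|_{H^1}^2$, for $n\ge(\Lambda d)^d$ we obtain

$$\mathcal E_{drm}\le C_*\Big(\gamma+d\Big(\frac{C_*}{\gamma\Lambda}\Big)^{d/2}\Big).$$

Choose $\gamma$ small and then $\Lambda$ large. The right side is then at most $\epsilon$ for all $d\ge3$. ∎

### A.3 Proof of smoothness

#### A.3.1 Proof of Theorem 4.4

If $\mathcal E_{erm}\le\epsilon B^2$, Theorem 4.2(ii) gives $H_c^2\le8\epsilon<1$. Hence $n^{1/d}\ge c\kappa(8\epsilon)^{-1/(2t)}$.

Conversely, by Theorem 4.2(i) it suffices that $2CH_C\le\epsilon$, or $9H_C^2\le\epsilon$ for noiseless data. Solving for $n$ gives the upper bounds. ∎

#### A.3.2 Proof of Proposition 4.3

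Let $(e_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2([0,1]^d)$, and let $\theta_k=\int f_0e_k$. Integration by parts and Bessel's inequality give $\sum_k\pi^2\|k\|_2^2\theta_k^2\le dB^2$. For an integer $m\ge1$, use the estimator

$$\widetilde f=\sum_{\|k\|_1\le md}P_n(Ye_k)\,e_k.$$

Every omitted index has $\|k\|_2^2\ge m^2d$. There are $\binom{md+d}{d}\le(6m)^d$ retained coefficients, each estimated with variance at most $2B^2/n$. Therefore

$$\mathbb E\|\widetilde f-f_0\|_{L^2}^2\le\frac{B^2}{\pi^2m^2}+\frac{2B^2(6m)^d}{n}.$$

Take $m=\lceil\epsilon^{-1/2}\rceil$. ∎
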